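# Inclusion Problems for Fixed Simple Languages Have Every Recursively Enumerable Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fix a simple deterministic language and ask whether a given context-free grammar generates a subset of it. This problem is known to be decidable if each terminal changes the height of the stack by a fixed amount. We show that, when one terminal is exempt from this condition, the problem can have any recursively enumerable Turing degree. In fact, the inclusion problem of every recursive language other than $\Sigma^*$ is many-one equivalent to that of a simple language over a suitable alphabet. Hence there is no dichotomy between decidable and complete cases. Moreover, the set of simple grammars whose inclusion problem is decidable is $\Sigma_3$-complete.

## 1 Introduction

Equivalence of simple grammars is decidable [10], but inclusion is not [3]. Much work has therefore gone into finding restrictions under which inclusion can be decided [5, 9, 11, 17, 19]. Yoshinaka [20], who needs such a test inside a learning algorithm, decides whether an arbitrary context-free grammar (CFG) generates a subset of a right-unique simple language. His method rests on the *shape* of a grammar, which gives the change of stack height caused by each terminal, and he closes by asking how far the method extends. Every simple grammar that has a shape is superdeterministic, so the inclusion of a CFG in it is decidable by Greibach and Friedman [5].

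The natural goal of this line of work is to characterize the languages $K$ for which $L(G')\subseteq K$ is decidable. The question goes back to Hopcroft [7]. For the converse inclusion and context-free $K$ he gave a complete answer: $K\subseteq L(G')$ is decidable exactly when $K$ is bounded. For our direction he showed that no algorithm recognizes the decidable cases when $K$ is given by an arbitrary CFG. This leaves open the deterministic languages, for which most of the positive results were found.

We show that the goal cannot be reached even for simple grammars in which only one terminal has no shape. Their inclusion problems realize every recursively enumerable (r.e.) degree, and no effective criterion separates the decidable ones from the others. The result is analogous to the theorem that word problems of finitely presented groups have every r.e. degree [1]. Cudia and Singletary [2] obtained arbitrary r.e. degrees for problems on CFGs by restricting the admissible instances. Here every CFG is an instance, and the difficulty is to prevent any of them from encoding a harder problem.

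Our language starts from the familiar description of a computation by two interlocking conditions [6]. It compares consecutive blocks for equality, and after the first mismatch it checks that the remaining blocks obey a fixed program. A CFG that uses the comparison for a computation of its own also generates mismatches, so it is forced to obey our program. It can still filter the runs of that program by a finite automaton. We therefore need a program whose runs reveal nothing undecidable except a prescribed set. Section 3 constructs the program, Section 4 the grammar, and Section 5 the algorithm that handles an arbitrary CFG.

## 2 Preliminaries

The reversal of a string $w$ is $w^R$, and $|w|_a$ counts the occurrences of $a$ in $w$. For a statement $\varphi$, the number $[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise. Regular sets are given by finite automata.

**Definition 1.** A CFG is *simple* if every rule has the form $A\to a\alpha$, with $a$ a terminal and $\alpha$ a string of nonterminals, and there is at most one rule for each pair $(A,a)$. A terminal $a$ is *uniform* if $|\alpha|$ is the same in all rules for $a$. Its *shape* is then $|\alpha|-1$.

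**Definition 2.** For $K\subseteq\Sigma^*$, the *inclusion problem* $\mathrm{Inc}(K)$ asks whether $L(G')\subseteq K$ for a given CFG $G'$ over $\Sigma$.

Our main result is the following. The alphabet of $G$ depends on $W$.

**Theorem 3.** From an index of an r.e. set $W\subseteq\mathbb N$ one can construct a simple grammar $G$, all of whose terminals but one are uniform, with these properties.

1. From $n$ one can compute a simple grammar $G_n$ such that $n\in W$ iff $L(G_n)\not\subseteq L(G)$.
2. Given any CFG $G'$, one can either establish that $L(G')\not\subseteq L(G)$, or compute a finite set $E$ such that $L(G')\not\subseteq L(G)$ iff $E\cap W\ne\varnothing$.

**Corollary 4.**

1. Every r.e. Turing degree is the degree of $\mathrm{Inc}(L(G))$ for some simple grammar $G$.
2. For every recursive $K\subsetneq\Sigma^*$ there is a simple grammar $G$ such that $\mathrm{Inc}(K)$ and $\mathrm{Inc}(L(G))$ are many-one equivalent.
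3. The set of simple grammars $G$ with decidable $\mathrm{Inc}(L(G))$ is $\Sigma_3$-complete.
4. If all languages in an r.e. family of CFGs have decidable inclusion problems, then some simple language outside the family also has one.

*Proof.* Part 1 is immediate.

For part 2, let $W$ be the r.e. set of codes of CFGs whose languages are not included in $K$. Theorem 3(1) gives one reduction. For the other, output a grammar for $\Sigma^*$ if non-inclusion is established, and otherwise a grammar for the union of the languages coded in $E$.

For part 3, the statement that some program halts on every CFG and answers correctly is $\Sigma_3$. Hardness follows because $\{e\mid W_e\text{ is recursive}\}$ is $\Sigma_3$-complete [15].

If part 4 failed, $\mathrm{Inc}(L(G))$ would be decidable iff some grammar in the family agrees with $G$ on all strings. This is a $\Sigma_2$ condition, contrary to part 3. ∎

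We use two standard tools. For $m\ge1$, write $x\equiv_m y$ if $x=y$, or if $x,y\ge m$ and $m$ divides $x-y$. The classes, called *$m$-classes*, are the singletons $\{0\},\dots,\{m-1\}$ and $m$ infinite progressions. The relation respects addition and multiplication, and $\equiv_{m'}$ refines it when $m$ divides $m'$. We apply it to vectors coordinatewise. We often use the following fact.

> (P) In a monoid with $k$ elements, a power $\theta^x$ depends only on $\theta$ and the $k!$-class of $x$.

A *Parikh property* of a string $w$ and a number $y$ says that the positions of $w$ can be coloured, with finitely many colours, so that two conditions hold. The coloured string lies in a given regular set, and its letter counts together with $y$ satisfy a given Presburger formula (compare [8]). Such a property can guess a bounded number of factors and compare their positions and weights.

**Lemma 5.** Given a CFG and a Parikh property, the set of $y$ for which some generated string has the property is a union of $m$-classes. Both $m$ and the classes can be computed.

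*Proof.* The correctly coloured strings form a context-free language. Its set of letter counts is effectively semilinear [14], and semilinear sets are effectively closed under Presburger definitions [4]. ∎

## 3 A Chain System of a Given Degree

**Definition 6 (chain system).** Let $\Gamma$ be an alphabet with positive integer weights $p$ and $q$, extended additively to strings. A *block* is a string $g^k$ with $g\in\Gamma$ and $k\ge1$. A *history* is a string $s=s_1\diamond\cdots s_m\diamond$, where $m\ge1$, the $s_i$ are blocks, and $\diamond$ is a new letter called the *marker*. It is a *chain* if $q(s_i)=p(s_{i+1})$ for all $i<m$.

A *chain system* consists of $\Gamma,p,q$ and a regular set $R_0$ of histories, called *admissible*. We require that any run of consecutive blocks of an admissible history is again admissible.

Asking whether a given regular set meets a fixed language is a regular realizability problem. Vyalyi [18] shows that such problems can have essentially any difficulty when the language may be chosen freely. We need the language to consist of all runs of one machine, starting and stopping anywhere. Sutner [16] raises a similar requirement, in a different model, for computations watched by finite-state observers.

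**Theorem 7.** From an index of an r.e. set $W$ one can construct a chain system with these properties.

1. From $n$ one can compute a regular set that contains an admissible chain iff $n\in W$.
2. Given a regular set $R$, one can either establish that $R$ contains an admissible chain, or compute a finite set $E$ such that it does iff $E\cap W\neq\varnothing$.

A *counter machine* is a finite directed graph. Each edge $g$ carries an integer vector $\mathbf d$ and a set of counters that it tests for zero. A *step* is a triple $(\mathbf x,g,\mathbf x+\mathbf d)$ in which both vectors are nonnegative and $\mathbf x$ passes the tests. A *run* is any nonempty finite sequence of consecutive steps. There is no initial or final configuration.

An *observer* of modulus $m$ is a finite automaton that reads a run. In each step it sees the edge and the $m$-classes of the two vectors. Observers can be determinized.

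We build machines from *programs*, formed by sequential composition from the empty program, increments $x{+}{+}$, and loops $\mathbf{loop}\ x\ \mathbf{do}\ \Pi$, where $\Pi$ does not mention $x$. While $x>0$, the loop decrements $x$ and runs $\Pi$. It leaves by a zero test. The flow graph of a program is a deterministic counter machine, and it terminates from every location and vector. The *effect* of a program maps its initial vector to its final vector.

**Definition 8.** A program is *periodic* if, for every deterministic observer of modulus $m$, one can compute $m'$ such that the $m'$-class of the initial vector determines

- the transformation of the observer's states caused by the complete run, and
- the $m$-class of the final vector.

A program is *stable* if, for every $m$, one can compute a multiple $m_x$ of $m$ for each counter $x$ such that the effect respects coordinatewise equivalence under these moduli.

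**Lemma 9.** A program whose loop bodies are all stable is periodic.

*Proof.* We use induction on the program. The empty program and increments are clear. For $\Pi_1;\Pi_2$, take the modulus $m_2$ for $\Pi_2$, and apply the claim for $\Pi_1$ to the same observer, regarded as one of modulus $mm_2$.

Consider $\mathbf{loop}\ x\ \mathbf{do}\ \Pi$. Let $m'$ be the modulus for $\Pi$, taken to be a multiple of $m$. Stability gives multiples of $m'$ whose classes $\Pi$ respects. Form the finite set of pairs consisting of a state of the observer and such a class of the counters other than $x$.

The iteration that lowers $x$ from $j+1$ to $j$ acts on this set by a map $T_j$, which depends only on the $m'$-class of $j$. If initially $x=m'(l+1)+i$ with $0\le i<m'$, the iterations act, from left to right, as
$$T_{m'+i-1}\cdots T_{m'}\,(T_{2m'-1}\cdots T_{m'})^{l}\,T_{m'-1}\cdots T_0 .$$
By (P), this map depends only on the class of $x$ under a computable modulus. The resulting pair determines what the observer sees in the final zero test. ∎

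We abbreviate a loop on $x$ with empty body by $x:=0$. With two fresh counters $c,d$, we write $\mathbf{for}\ x\ \mathbf{do}\ \Pi$ for
$$c:=0;\ \ d:=0;\ \ \mathbf{loop}\ x\ \mathbf{do}\ (c{+}{+};d{+}{+});\ \ \mathbf{loop}\ d\ \mathbf{do}\ x{+}{+};\ \ \mathbf{loop}\ c\ \mathbf{do}\ \Pi .$$
For $x\notin\{y,z\}$, the program $\mathbf{for}\ y\ \mathbf{do}\ x{+}{+}$ adds $y$ to $x$, and $\mathbf{for}\ y\ \mathbf{do}\ \mathbf{for}\ z\ \mathbf{do}\ x{+}{+}$ adds $yz$ to $x$. With auxiliary counters, these implement any assignment of polynomials with coefficients in $\mathbb N$.

Now fix $W$ and put
$$W'=\bigl\{\,n\ \bigm|\ \lfloor\sqrt n\rfloor\in\{3i\mid i\in W\}\cup\{3i+1\mid i\in\mathbb N\}\,\bigr\}.$$
Both $W'$ and its complement contain arbitrarily long intervals, so both meet every infinite progression. Also, $i\in W$ iff $9i^2\in W'$. Each question $n\in W'$ is either trivial or a single question to $W$.

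By the theorem of Davis, Putnam, Robinson and Matiyasevich [12], we can compute an integer polynomial $P(n,y_1,\dots,y_k)$, with $k\ge1$, that has a zero in positive integers $y_i$ iff $n\in W'$. Write $y_1P^2=Q-Q'$, where $Q$ and $Q'$ have coefficients in $\mathbb N$. Let $\Pi_W$ be the following program.

> $u:=1;\ u':=0;$
> $y_1:=0;\ \mathbf{for}\ t\ \mathbf{do}\ (\,y_1{+}{+};$
> $\qquad\cdots$
> $\qquad y_k:=0;\ \mathbf{for}\ t\ \mathbf{do}\ (\,y_k{+}{+};\ (u,u'):=(uQ+u'Q',\ uQ'+u'Q)\,)\cdots);$
> $u:=0;\ u':=0$

Just before the two *final loops* in the last line, $u-u'$ equals
$$\Delta(n,t)=\prod_{1\le y_1,\dots,y_k\le t} y_1\,P(n,y_1,\dots,y_k)^2 .$$
This number is nonnegative and divisible by $t!$. It is zero iff $P$ has a zero with all $y_i\in\{1,\dots,t\}$. The program never carries out the subtraction.

**Lemma 10.** Fix a location of $\Pi_W$ and an observer. The vectors from which some accepted run starts at that location form a computable union of $m'$-classes, for a computable $m'$.

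*Proof.* We first check that all loop bodies are stable. The effects of increments, resets, and the addition and multiplication programs respect every $\equiv_m$. This includes their scratch counters: each is set to $0$, or left unchanged when the outer factor is $0$, and $\{0\}$ is a class. This settles all bodies except those of the outer $\mathbf{for}\ t$ statements.

For these we prove a stronger statement, from the inside out. The body leaves $t$ unchanged, and for each $m$ there is a computable multiple $m^*$ such that it respects $\equiv_{m^*}$ on $t$ together with $\equiv_m$ on all other counters. If a body has this property, it induces a map on a finite set of classes. The statement $\mathbf{for}\ t$ applies the $t$-th power of this map and resets its own scratch counters. By (P) it has the property too, with a larger $m^*$.

What remains to be executed from any location is a sequence of statements of $\Pi_W$, so it is periodic by Lemma 9. Determinize the observer and make its accepting states absorbing. Then some partial run is accepted iff the complete run is. We test one vector from each $m'$-class by simulation. ∎

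To let an observer detect $\Delta=0$, we add two *fuel* counters $f,f'$. Every edge of $\Pi_W$ subtracts $(1,1)$ from them, with two exceptions. The decrement edge of the final loop on $u$ subtracts $(2,1)$, and that of the final loop on $u'$ subtracts $(1,2)$. We also add a new location $\iota$. It has a self-loop that adds $(1,1)$ to the fuel, and an edge without effect to the entry of $\Pi_W$. Call the resulting machine $\mathcal M$.

**Lemma 11.** Given an observer of $\mathcal M$, one can either establish that it accepts some run, or compute a finite set $E'$ such that it does iff $E'\cap W'\ne\varnothing$.

*Proof.* Let the observer be deterministic, of modulus $m$. There are three kinds of runs.

*Runs with no edge of $\Pi_W$.* Along the self-loop, the observer's state and the $m$-class of the vector evolve by a fixed map on a finite set. A finite search decides this case.

*Runs inside $\Pi_W$.* Such a run is given by a run $\rho$ of $\Pi_W$ without fuel, together with arbitrary final fuel values. The fuel classes before a step are determined by those after it. So an observer of $\rho$ can guess and verify all fuel classes and simulate the given observer. Lemma 10 decides this case.

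*Runs that pass from $\iota$ into $\Pi_W$.* Such a run consists of $j$ self-loops, the connecting edge, and a run $\rho$ from the entry of $\Pi_W$. Let $\rho$ consume the fuel $(C+\delta,C)$. We have $\delta\ge0$ because $\Delta\ge0$. If the fuel is $(f_0,f_0')$ at the start and $(f_1,f_1')$ at the end, the only constraints are
$$f_0+j=f_1+C+\delta,\qquad f_0'+j=f_1'+C. \tag{1}$$
By (P), choose a multiple $M$ of $m$ such that the observer's state at the start of $\rho$ depends only on the $M$-classes of $j$ and of the initial vector. Fix an $M$-class for each of $f_0,f_0',j,f_1,f_1'$.

We claim that the solvability of (1) within these classes depends only on the $4M$-classes of $C$ and $\delta$. Take a solution.

- Suppose $C\ge4M$. Then $j\ge2M$, or both $f_0,f_0'\ge2M$. Changing $j$, or both $f_0$ and $f_0'$, by $\pm M$ gives a solution for $C\pm M$.
- Suppose $\delta\ge4M$. If $f_0\ge2M$, change $f_0$ by $\pm M$. Otherwise $j>C+2M$ and $f_1'>2M$, and we change both $j$ and $f_1'$. Either way we get a solution for $\delta\pm M$.

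This proves the claim. For given $C$ and $\delta$, solvability is a Presburger statement and hence decidable.

An observer of $\rho$ can compute the $4M$-class of $C$. Until the final loop on $u$ is left, $\delta$ counts the iterations of that loop. Afterwards $\delta$ equals $\Delta(n,t)$ plus the current value of $u'$. So an observer that is told the $4M$-class $K_3$ of $\Delta(n,t)$ can compute the class of $\delta$ too. It can then decide whether (1) is solvable and, guessing the fuel classes as before, whether the given observer accepts.

By Lemma 10, the present case is therefore a finite disjunction of questions of the form

> are there $n\in K_1$ and $t\in K_2$ with $\Delta(n,t)\in K_3$?

Here $K_1$ and $K_2$ are $m'$-classes, and we may take $m'$ to be a multiple of $4M$.

If $K_2=\{t\}$, then $\Delta(n,t)$ is a polynomial in $n$. It is constant or tends to infinity, and it is periodic modulo $4M$. So the question is decidable.

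If $K_2$ is infinite, then $t\ge4M$, so $4M$ divides $\Delta(n,t)$. Only two classes $K_3$ are possible.

- $K_3$ is the class of $4M$, so we ask for $\Delta\neq0$. If $K_1$ is infinite, the answer is yes, since $K_1\not\subseteq W'$. If $K_1=\{n\}$, it is yes iff $\Delta(n,\min K_2)\ne0$.
- $K_3=\{0\}$. If $K_1$ is infinite, the answer is yes, since $K_1$ meets $W'$. If $K_1=\{n\}$, it is yes iff $n\in W'$, and we put $n$ into $E'$. ∎

*Proof of Theorem 7.* We use Minsky's coding by prime powers [13]. Give each counter $x$ of $\mathcal M$ its own prime $\pi_x$, and let $\Gamma$ be the set of edges. For an edge $g$ with vector $\mathbf d$, put
$$p(g)=\prod_x\pi_x^{\max(-d_x,0)},\qquad q(g)=\prod_x\pi_x^{\max(d_x,0)}.$$
A history is admissible if the edges of its blocks form a path, and $\pi_x\nmid p(s_i)$ whenever the edge of $s_i$ tests $x$.

Admissible chains correspond exactly to pairs of a run and a positive integer $w$ coprime to all $\pi_x$. A step $(\mathbf z,g,\mathbf z')$ corresponds to the block $g^h$ with
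$$h=w\prod_x\pi_x^{\min(z_x,z'_x)}.$$
Its $p$-weight is $w\prod_x\pi_x^{z_x}$ and its $q$-weight is $w\prod_x\pi_x^{z'_x}$.

For part 1, consider the runs that start at $\iota$ with zero fuel and with a prescribed value of the counter $n$, and that end at the exit of $\Pi_W$ with zero fuel. By (1), such a run exists iff $\Delta(n,t)=0$ for some $t$, that is, iff $n\in W'$. These requirements are divisibility conditions on the first and last blocks, so they define a regular set.

For part 2, by (P) the action of $g^h$ on an automaton for $R$ depends only on the $m_0$-class of $h$, for a computable $m_0$. By (P) again, this class is determined by the $m_0$-class of $w$ and the $m$-classes of $\mathbf z$ and $\mathbf z'$, for a computable $m$. We can compute which $m_0$-classes contain a possible $w$. An observer can therefore guess the class of $w$ and simulate the automaton. Now apply Lemma 11. ∎

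## 4 A Simple Grammar for a Chain System

Fix any chain system. We first describe a pushdown process with three *modes*: matching ($\mathsf M$), flushing ($\mathsf F$) and checking ($\mathsf C$). Its stack holds a history followed by a bottom symbol $\bot$. Each *move* pops one symbol and reads a string over $\{\mathtt a,\mathtt b,\mathtt e\}$. In the table, $g$ ranges over $\Gamma$.

| move | pops | from mode | reads | to mode |
|---|---|---|---|---|
| 1 | $g$ | $\mathsf M$ | $\mathtt a^{p(g)}$ | $\mathsf M$ |
| 2 | $\diamond$ | $\mathsf M$ | $\mathtt b$ | $\mathsf M$ |
| 3 | $g$ | $\mathsf M$ | $\mathtt a^i\mathtt b$, $\ 0\le i<p(g)$ | $\mathsf F$ |
| 4 | $\diamond$ | $\mathsf M$ | $\mathtt a^i\mathtt b\mathtt a^j\mathtt b$, $\ i\ge1,\ j\ge0$ | $\mathsf C$ |
| 5 | $g$ | $\mathsf F$ | $\mathtt a$ | $\mathsf F$ |
| 6 | $\diamond$ | $\mathsf F$ | $\mathtt a^j\mathtt b$, $\ j\ge0$ | $\mathsf C$ |
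| 7 | $g$ | $\mathsf C$ | $\mathtt a^{q(g)}$ | $\mathsf C$ |
| 8 | $\diamond$ | $\mathsf C$ | $\mathtt b$ | $\mathsf C$ |
| 9 | $\bot$ | $\mathsf C$ | $\mathtt e$ | $\mathsf C$ |

A simple grammar has no state, so we shall pass the mode across a pop by the position reached in the input. The input can then forge a change of mode. To account for this, we add a letter $\langle\mu\nu\rangle$ for each pair of modes $\mu\ne\nu$. A *jump* reads this letter between two moves, or before the first move, and changes the mode from $\mu$ to $\nu$.

Let $V$ be the set of strings obtained from $\{\mathtt a,\mathtt b\}^*\mathtt e$ by inserting at most one jump letter before each letter.

**Definition 12.** A *trace* is a sequence of moves and jumps that starts in mode $\mathsf M$ and in which consecutive modes agree. A pair $(s,v)\in R_0\times V$ is *accepted* if some trace pops $s\bot$ and reads $v$.

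For a given symbol and mode, the strings that can be read form a prefix code. So there is a unique maximal trace that pops a prefix of $s\bot$ and reads a prefix of $v$. We call it the *computation* on $(s,v)$. The pair is accepted iff the computation pops $\bot$.

**Example 13.** Let $\Gamma=\{g\}$, $p(g)=2$ and $q(g)=3$, and let every history be admissible. On the chain $g^2\diamond g^3\diamond$ with input $\mathtt a^4\mathtt b\mathtt a^6\mathtt b\mathtt a^9\mathtt b\mathtt e$, the computation reaches $\bot$ in mode $\mathsf M$ and fails. On $g^2\diamond g^2\diamond g\diamond$ with input $\mathtt a^4\mathtt b\mathtt a^6\mathtt b\mathtt a^6\mathtt b\mathtt a^3\mathtt b\mathtt e$, the second marker is popped by move 4, and the pair is accepted.

Put $z=\mathtt{c0c1c}$ and split it in three ways as $z=\lambda_\mu\rho_\mu$:
$$\lambda_{\mathsf M}=\mathtt c,\ \ \rho_{\mathsf M}=\mathtt{0c1c};\qquad \lambda_{\mathsf F}=\mathtt{c0c},\ \ \rho_{\mathsf F}=\mathtt{1c};\qquad \lambda_{\mathsf C}=z,\ \ \rho_{\mathsf C}=\varepsilon .$$
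The six strings $\lambda_\mu\rho_\nu$ with $\mu\neq\nu$ differ from each other and from $z$.

For $v\in V$, form $\kappa(v)$ in three steps. Insert $z$ before each of $\mathtt a,\mathtt b,\mathtt e$ that does not follow a jump letter, replace each $\langle\mu\nu\rangle$ by $\lambda_\mu\rho_\nu$, and append $z$. The map $\kappa$ is an injective rational transduction.

**Lemma 14.** One can construct a simple grammar $G$, in which every terminal except $\mathtt c$ is uniform, such that
$$L(G)=\{\,{\vdash}\,s^R\,\natural\,\kappa(v)\mid (s,v)\text{ is accepted}\,\},$$
where $\vdash$ and $\natural$ are new letters.

*Proof.* Code a move that reads the letters $x_1\cdots x_k$ from mode $\mu$ to mode $\nu$ by
$$\rho_\mu\,x_1zx_2\cdots zx_k\,\lambda_\nu .$$
The codes of the moves that pop a symbol $\sigma$ form a regular set. It is prefix-free, because the first letter of a code determines $\mu$, and the strings read in mode $\mu$ form a prefix code. Every code ends in $\mathtt c$. So a nonterminal $A_\sigma$ generates this set by simple rules of the forms $B\to xB'$ and $B\to\mathtt c$.

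Take a deterministic automaton for the reversal of $R_0$, with initial state $B_0$. Add the rules

- $S\to{\vdash}\,B_0A_\bot$ and $T\to\mathtt c$,
- $B\to\sigma B'A_\sigma$ for each transition from $B$ to $B'$ on $\sigma$,
- $B\to\natural\,T$ for each accepting state $B$.

After ${\vdash}s^R\natural\lambda_{\mathsf M}$, the grammar generates the code of an arbitrary move for each symbol of $s\bot$ in turn. Where two consecutive modes agree, the codes meet in $z$. Where they differ, they meet in the code of the corresponding jump. This gives the stated language.

The terminals $\vdash$, $\diamond$ and those of $\Gamma$ have shape $1$. All others except $\mathtt c$ have shape $0$. ∎

**Lemma 15.** From a regular set $R$ one can compute a simple grammar $G_R$ such that $L(G_R)\not\subseteq L(G)$ iff $R$ contains an admissible chain.

*Proof.* Let $G_R$ generate the codes of all pairs
$$\bigl(s_1\diamond\cdots s_m\diamond,\ \ \mathtt a^{y_0}\mathtt b\,\mathtt a^{y_1}\mathtt b\cdots\mathtt a^{y_m}\mathtt b\,\mathtt e\bigr)$$
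in which the history lies in $R\cap R_0$, the number $y_0$ is arbitrary, and $y_i=q(s_i)$ for $i\ge1$. The construction of Lemma 14 gives a simple grammar for this set. Use $R\cap R_0$ in place of $R_0$, and let $T,A_g,A_\diamond,A_\bot$ generate $z(\mathtt az)^*\mathtt bz$, $(\mathtt az)^{q(g)}$, $\mathtt bz$ and $\mathtt ez$ respectively.

If $y_{i-1}=p(s_i)$ for all $i$, the computation reaches $\bot$ in mode $\mathsf M$ and fails. Otherwise take the first $i$ for which this equation is false. The computation pops the $i$-th marker at the end of $\mathtt a^{y_i}\mathtt b$, by move 4 or by moves 3, 5 and 6. The latter is possible because $y_i\ge|s_i|$. It then accepts in mode $\mathsf C$. ∎

The grammar $G$ has no shape, but its markers have something close to one. Define a homomorphism $\ell$ from input strings to the integers by
$$\ell(\mathtt b)=1,\qquad \ell(\mathtt a)=\ell(\mathtt e)=0,\qquad \ell(\langle\mu\nu\rangle)=[\mu=\mathsf M]-[\nu=\mathsf M].$$
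The *level* of a position in $v$ is the value of $\ell$ on the prefix ending there. By inspection of the table, a trace that reads $v'$ and ends in mode $\mu$ pops
$$\ell(v')-1+[\mu=\mathsf M] \tag{2}$$
markers. At every position read by a trace, even inside a move, the level is $k$ or $k+1$, where $k$ is the number of markers popped by completed moves.

A *cell* is an occurrence of $\mathtt b\mathtt a^y\mathtt b$ in $v$. Consecutive cells share a $\mathtt b$. The *index* $i$ of a cell is the level just after its first $\mathtt b$, and its *partner* is the block $s_{i+1}$. If the partner exists, the cell is *matched* when $y=p(s_{i+1})$ and *unmatched* otherwise. The cell is *correct* if $s_i$ exists and $y=q(s_i)$.

**Lemma 16.** Every accepted pair $(s,v)$ satisfies the following conditions.

- (N1) $|s|_\diamond-\ell(v)=-1$.
- (N2) $\ell(w)\ge-1$ for every factor $w$ of $v$.
- (N3) Suppose that a cell comes after an unmatched cell, is disjoint from it, and is not separated from it by a jump letter. Then it is correct.

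*Proof.* Conditions (N1) and (N2) follow from (2) and the remark after it. Just after reading a $\mathtt b$, the computation is in one of three situations:

- (α) it has completed move 2;
- (β) it has completed move 3, or is in the middle of move 4;
- (γ) it has popped a marker and is in mode $\mathsf C$.

Suppose that this $\mathtt b$ begins a cell of index $i$. In (α), the top block is $s_{i+1}$ by (2), so an unmatched cell leads to (β). From (β), an accepting computation passes to (γ). In (γ), exactly $i-1$ markers have been popped, so the cell must be correct, and it leads to (γ) again. Condition (N3) follows. ∎

Next we show that a failure can be certified without verifying the computation that precedes the last jump. A trace reading a prefix of $v$ is *stuck at* a symbol $\sigma$ if neither a jump nor a move popping $\sigma$ can continue it on the rest of $v$.

**Definition 17 (refutation).** Let $(s,v)\in R_0\times V$ with $s=s_1\diamond\cdots s_m\diamond$. Put $\bar s_i=s_i\diamond$ for $i\le m$, and $\bar s_{m+1}=\bot$. Take any trace that reads a prefix of $v$, does not use move 9, and is stuck at a chosen symbol $\sigma$. The symbols it pops need not agree with $s$.

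Cut the trace into *rounds* after each move that pops a marker. The last round may be empty. The $i$-th round is *true* if it pops $\bar s_i$. For the last round we ask instead that the popped string followed by $\sigma$ be a prefix of $\bar s_i$.

Let $r$ be the number of the last round containing a jump, or $1$ if there is none. The trace is a *refutation* if the following rounds are true: round $r$, the last round, and every round after the $r$-th that begins in mode $\mathsf M$.

**Lemma 18.** A pair in $R_0\times V$ has a refutation iff it is not accepted.

*Proof.* A failing computation is a refutation. Conversely, suppose that $\tau$ is a refutation and that the computation $\tau^*$ accepts. We show that for each $i\ge r$, the $i$-th rounds of $\tau$ and $\tau^*$ begin at the same position and in the same mode.

First let $i=r$. This is clear if $r=1$. Otherwise let $\langle\mu\nu\rangle$ be the first jump in round $r$ of $\tau$. The trace $\tau^*$ also reads this letter in mode $\mu$, so by (2) it reads it in its own round $r$. Round $r$ of $\tau$ begins just after a $\mathtt b$, in mode $\mathsf M$ or $\mathsf C$. There are two cases.

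- If $\mu\ne\mathsf F$, the round begins in mode $\mu$ and reads only letters $\mathtt a$ before the jump. Follow $\tau^*$ backwards from the jump. A move into mode $\mu$ whose last letter is $\mathtt a$ is move 1 or 7. A move into mode $\mu$ whose last letter is $\mathtt b$ pops a marker. So round $r$ of $\tau^*$ begins at the same place, in mode $\mu$.
- If $\mu=\mathsf F$, the round begins in mode $\mathsf M$ and reads a string in $\mathtt a^*\mathtt b\mathtt a^*$ before the jump. Followed backwards, $\tau^*$ must use moves 5, then one move 3, then moves 1, and then a move 2. The conclusion is the same.

Now assume the claim for $i$. If round $i$ of $\tau$ is true, then $\tau^*$ makes the same moves, by determinism. If it is not true, it begins in mode $\mathsf C$, has no jump, and reads some $\mathtt a^y\mathtt b$. Then $\tau^*$ can read this string only by moves 7 followed by move 8. In both cases the claim passes to $i+1$.

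The last round of $\tau$ is true, so $\tau^*$ is stuck there as well. This is a contradiction. ∎

In a refutation, call a round *matching* if it comes after round $r$, is not the last, and begins and ends in mode $\mathsf M$. Only a jump can restore mode $\mathsf M$, so the matching rounds are consecutive, say $r+1,\dots,r'$. At most three other rounds are required to be true, namely round $r$, round $r'+1$ and the last round.

A refutation with $r'>r$ thus amounts to three consecutive parts.

- A *head*: a trace of $r$ rounds that ends with move 2. Its $r$-th round is true, and contains a jump unless $r=1$.
- A *train*: consecutive matched cells with indices $r,\dots,r'-1$, starting at the last $\mathtt b$ of the head.
- A *tail*: a stuck trace without jumps on the remaining input and the stack after the $r'$-th marker. Only its first round begins in mode $\mathsf M$, and its first and last rounds are true.

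A trace can be guessed by colouring the input. Since blocks are powers of one letter, the truth of a single round can be checked by counting. Hence having a head, having a tail, and having a refutation with a bounded number of matching rounds are all Parikh properties.

## 5 An Algorithm for the Inclusion Problem

The algorithm in [20] first extends the shape to the nonterminals of the given CFG. We begin in the same way, with $\ell$ in place of the shape. This aligns the two sides of a pair only to within a bounded number of blocks, and the lengths of those blocks remain unbounded.

**Theorem 19.** Let $G$ be the grammar of Lemma 14. Given a CFG $G'$, the algorithm in Figure 1 either establishes that $L(G')\not\subseteq L(G)$, or outputs a regular set $R$ such that $L(G')\not\subseteq L(G)$ iff $R$ contains an admissible chain.

We may assume that $L(G')\neq\varnothing$. Stage 1 tests whether all strings of $L(G')$ are codings ${\vdash}s^R\natural\kappa(v)$ of pairs in $R_0\times V$. This is an inclusion in a regular set. It then inverts $\kappa$ and obtains a reduced CFG $G''$, in Chomsky normal form, for the corresponding strings $s^R\natural v$. Finally it tests (N1)–(N3) for all these pairs. Their negations are Parikh properties, so Lemma 5 applies. From now on we assume that all tests succeed.

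We turn $G''$ into a graph that emits $s$ and $v$ from left to right. Its *states* are the nonterminals whose yields contain $\natural$. A state $X$ is initial if $X\to\natural$ is a rule, and the start symbol is the final state. For a state $Y$, the rules give edges from $Y$ to $X$ as follows.

- A rule $X\to ZY$ gives a *left edge*, which appends any string of $L(G'',Z)^R$ to $s$.
- A rule $X\to YZ$ gives a *right edge*, which appends any string of $L(G'',Z)$ to $v$.

If such a label is finite, we replace the edge by paths that emit one letter per edge, using new states. Every label is now a single letter or an infinite language.

A *path* includes a choice of string for each edge, emitted letter by letter. A path is *complete* if it leads from an initial state to the final state. Complete paths emit exactly the pairs generated by $G''$, and every state lies on one. The pairs emitted between any two states, written as $s^R\natural v$, form an effectively context-free language.

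By (N1), the *offset* $|s'|_\diamond-\ell(v')$ is the same for all pairs $(s',v')$ emitted from an initial state to $X$. Call it $o(X)$. Let $N$ be the number of states, and put
$$D=\max_X|o(X)|+2,\qquad h=4D .$$
All strings in the label of a left edge have the same number of markers, which is at most $2D$. Using (N2) for moments inside right edges, we obtain the following bound.

> (B) At any moment when a complete path has emitted exactly $k$ markers, the current level lies between $k-D$ and $k+D$.

Call a state $X$ *dirty* if some path from an initial state to $X$ emits an unmatched cell together with its whole partner and the partner's marker, and emits no jump letter after that cell. Dirtiness is decidable by Lemma 5.

**Lemma 20.** Suppose that a complete path is at a dirty state after emitting $k_0$ markers. Then every cell of index at least $k_0+2$ that is emitted after this moment, and before the next jump letter, is correct.

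*Proof.* Replace the part of the path before this moment by one that witnesses dirtiness. Consider a cell of index $i$ as in the statement. It is emitted after the moment, and so is the block $s_i$. The two initial parts have the same offset, so the indices of the cell and of the block change by the same amount. By (N3) the cell is correct in the new pair, and hence in the old one. ∎

Stage 2 uses Lemma 5 to look for a refutation with fewer than $(2N+8)h$ matching rounds. For longer refutations, Stage 3 cuts a path into three parts, which are described by the following sets.

**Definition 21.** Let $X$ and $Y$ be states.

$I_X$ is the set of numbers $q(s_k)$, taken over all paths from an initial state to $X$ that emit a pair $(s_1\diamond\cdots s_k\diamond,\,v')$ with these properties.

- The pair has a head of $r$ rounds, where $2h\le k-r\le(2N+6)h$, and the rest of $v'$ lies in $\{\mathtt a,\mathtt b\}^*$.
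- The path is at a dirty state at some moment when it has emitted $k-h$ markers.
- The cells after the head with indices $r\le i<k-D$ are matched.
- $q(s_i)=p(s_{i+1})$ for $k-D\le i<k$.

$O_Y$ is the set of numbers $p(s'_1)$, taken over all paths from $Y$ to the final state that emit a pair $(s'_1\diamond\cdots s'_h\diamond\,s'',\ v'v'')$ with these properties.

- $q(s'_i)=p(s'_{i+1})$ for $1\le i<h$.
- $v'\in\{\mathtt a,\mathtt b\}^*\mathtt b$ and $|v'|_{\mathtt b}=h+o(Y)$.
- There is a tail on the stack $s''\bot$ and the input $v''$.

$R_{X,Y}$ is the set of histories emitted by paths from $X$ to $Y$ with these properties.

- Every left edge is labelled by a single letter, and every right edge emits a string in $\{\mathtt a,\mathtt b\}^*$.
- The $p$-weight of the first block lies in $I_X$, and the $q$-weight of the last block lies in $O_Y$.

The definitions of $I_X$ and $O_Y$ involve boundedly many comparisons. The visit to a dirty state can be recorded by inserting an auxiliary letter into the history. So Lemma 5 computes both sets as unions of $m$-classes. We can also decide whether the label of a right edge meets $\{\mathtt a,\mathtt b\}^*$. Hence $R_{X,Y}$ is effectively regular.

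> **Algorithm; Reducing Inclusion to Chains**
> **Input** a CFG $G'$;
> **if** $L(G')=\varnothing$ **then** output $R=\varnothing$ and **halt**; **fi**
> *— Stage 1. Necessary conditions —*
> **if** some string of $L(G')$ does not code a pair in $R_0\times V$ satisfying (N1)–(N3)
> **then** report non-inclusion and **halt**; **fi**
> *— Stage 2. Short refutations —*
> build the graph, and compute $N$, $D$ and $h$;
> **if** some generated pair has a refutation with fewer than $(2N+8)h$ matching rounds
> **then** report non-inclusion and **halt**; **fi**
> *— Stage 3. Long refutations —*
> compute the dirty states and all sets $I_X$ and $O_Y$;
> output $R=\bigcup_{X,Y}R_{X,Y}$;
> **End Algorithm**
>
> Figure 1: The Algorithm of Theorem 19

*Proof of Theorem 19.* The reports in Stages 1 and 2 are correct by Lemmas 16 and 18. Suppose that Stage 3 is reached.

*A chain gives a refutation.* Suppose that $R_{X,Y}$ contains a chain. Join the path that emits it to paths witnessing the memberships in $I_X$ and $O_Y$. This gives a complete path. Take $r$ and $k$ as in the definition of $I_X$. Let $k'$ be the number of markers emitted up to $Y$, and put $r'=k'+h$.

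The level at $Y$ is $k'-o(Y)$. So the emitted pair has a head, then consecutive cells with indices $r,\dots,r'-1$, and then a tail. The cells of index below $k-D$ are matched by definition.

At the dirty moment, (B) puts the level above $r$ and below $k-D$. Hence every cell of index $i$ with $k-D\le i<r'$ is emitted after that moment and before any further jump letter. By Lemma 20 it is correct. For each such $i$, the three parts together give $q(s_i)=p(s_{i+1})$, so the cell is matched. We have obtained a refutation, and $L(G')\not\subseteq L(G)$ by Lemma 18.

*A refutation gives a chain.* Suppose that $L(G')\not\subseteq L(G)$. Among the complete paths whose pairs have refutations, choose one with the fewest edges, and fix a refutation of its pair. By Stage 2, we have $r'-r\ge(2N+8)h$.

The level is at most $r$ in the head. By (N2), it is at least $r'-1$ after the train. So every position whose level is strictly between $r$ and $r'-1$ lies inside the train.

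For $1\le j\le N+2$, let $t_j$ be the first moment between two edges at which at least $r+2jh$ markers have been emitted. Their number is then less than $r+2jh+2D$. By (B), the head and its blocks are emitted before $t_1$, and the tail and its blocks are emitted after $t_{N+2}$.

We claim that the state at $t_{N+2}$ is dirty. Suppose it is not. Two of the moments $t_1,\dots,t_{N+1}$ have the same state. Delete the part of the path between them. This removes equally many markers and letters $\mathtt b$, and leaves the head and the tail intact. Let $d$ be the number of markers that the shorter path has emitted at $t_{N+2}$. We examine the cells between its head and its tail.

- A cell of index below $d-D$ is complete at $t_{N+2}$, and so is its partner. It is matched, because the state is not dirty.
- A cell of index at least $d-D$ is emitted after $t_{N+1}$, and so is its partner. This holds by (B), because fewer than $d-6D$ markers have been emitted at $t_{N+1}$. It is therefore a cell of the original train with its original partner, and is matched.

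So the shorter path has a refutation. This contradicts our choice and proves the claim.

Let $k_0$ be the number of markers emitted at $t_{N+2}$. Put $k=k_0+h$ and $k'=r'-h$. Then $2h\le k-r\le(2N+6)h$ and $k<k'$. By (B) and Lemma 20, all cells of the train with index above $k_0+D$ are correct. They are also matched, so
$$q(s_i)=p(s_{i+1})\qquad\text{for }k_0+D<i<r'. \tag{3}$$

Consider a left edge that emits some letter between the $k$-th and the $k'$-th marker, inclusive. It touches only blocks whose indices lie between $k-2D+1$ and $k'+2D$. These indices are within the range of (3).

Replace the string emitted by this edge by any other string in its label. The input and the numbering of the blocks do not change, so by Lemma 20 the corresponding cells remain correct. This fixes the $q$-weights of the blocks touched. Since weights are positive, it bounds the length of the replacement. The label is therefore finite, and hence a single letter.

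It follows that the path is at a state $X$ just after the $k$-th marker and at a state $Y$ just after the $k'$-th. Between them, all left edges are labelled by single letters. By (B), all input emitted between them belongs to the train.

By (3), the part before $X$ witnesses $q(s_k)\in I_X$, and the part after $Y$ witnesses $p(s_{k'+1})\in O_Y$. By (3) again, $s_{k+1}\diamond\cdots s_{k'}\diamond$ is a chain in $R_{X,Y}$. It is admissible, because it consists of consecutive blocks of an admissible history. ∎

*Proof of Theorem 3.* Apply Lemma 14 to the chain system of Theorem 7. Part 1 follows from Theorem 7(1) and Lemma 15. Part 2 follows from Theorem 19 and Theorem 7(2). ∎

## 6 Further Discussions

For a recursive language $K$, the complement of $\mathrm{Inc}(K)$ is r.e. So Corollary 4 describes exactly which degrees occur for simple languages, and therefore also for deterministic context-free languages. The single non-uniform terminal cannot be removed, since the problem is decidable without it [5]. The classes with decidable inclusion on which learning algorithms such as that of [20] rely can always be enlarged, but by Corollary 4(4) no effectively listed class exhausts the simple languages with this property.

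Two questions remain open here. First, our matching and checking modes have different stack heights at the same input position, so the construction does not apply to visibly pushdown languages. We do not know whether their inclusion problems can have intermediate degrees. Second, our proof does not classify the equality problem $L(G')=K$ for a fixed simple language $K$, where a dichotomy may still hold.

## References

[1] William W. Boone. Word problems and recursively enumerable degrees of unsolvability. A sequel on finitely presented groups. *Annals of Mathematics*, 84:49–84, 1966.

[2] Dennis F. Cudia and Wilson E. Singletary. Degrees of unsolvability in formal grammars. *Journal of the ACM*, 15(4):680–692, 1968.

[3] Emily P. Friedman. The inclusion problem for simple languages. *Theoretical Computer Science*, 1(4):297–316, 1976.

[4] Seymour Ginsburg and Edwin H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics*, 16(2):285–296, 1966.

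[5] Sheila A. Greibach and Emily P. Friedman. Superdeterministic PDAs: A subcase with a decidable inclusion problem. *Journal of the ACM*, 27(4):675–700, 1980.

[6] Juris Hartmanis. Context-free languages and Turing machine computations. In *Proceedings of Symposia in Applied Mathematics*, volume 19, pages 42–51, 1967.

[7] John E. Hopcroft. On the equivalence and containment problems for context-free languages. *Mathematical Systems Theory*, 3:119–124, 1969.

[8] Felix Klaedtke and Harald Rueß. Monadic second-order logics with cardinalities. In *Proceedings of ICALP*, pages 681–696, 2003.

[9] Donald E. Knuth. A characterization of parenthesis languages. *Information and Control*, 11(3):269–289, 1967.

[10] A. J. Korenjak and John E. Hopcroft. Simple deterministic languages. In *Proceedings of the 7th Annual Symposium on Switching and Automata Theory*, pages 36–46, 1966.

[11] Matti Linna. Two decidability results for deterministic pushdown automata. *Journal of Computer and System Sciences*, 18:92–107, 1979.

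[12] Yuri V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[13] Marvin L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] Rohit J. Parikh. On context-free languages. *Journal of the ACM*, 13(4):570–581, 1966.

[15] Hartley Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[16] Klaus Sutner. Computational processes, observers and Turing incompleteness. *Theoretical Computer Science*, 412:183–190, 2011.

[17] Yuya Uezato and Yasuhiko Minamide. Monoid-based approach to the inclusion problem on superdeterministic pushdown automata. In *Proceedings of Developments in Language Theory*, 2016.

[18] Mikhail N. Vyalyi. On expressive power of regular realizability problems. *Problems of Information Transmission*, 49(3):276–291, 2013.

[19] Mitsuo Wakatsuki and Etsuji Tomita. A fast algorithm for checking the inclusion for very simple deterministic pushdown automata. *IEICE Transactions on Information and Systems*, E76-D(10):1224–1233, 1993.

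[20] Ryo Yoshinaka. Polynomial-time identification of an extension of very simple grammars from positive data. *RIMS Kôkyûroku*, 1375:106–112, 2004.
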